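\documentclass[twoside]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}
\title{Optimal Privacy Budgeting for Calibration, Evaluation\\ and Other Tasks on Shared Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clients who take part in calibrating and evaluating many classifiers need one privacy guarantee that covers all of these tasks. The usual approach divides the budget $\epsilon$ among the tasks. We determine how many clients are needed when any joint mechanism is allowed. For every workload of $k$ finite tasks with Lipschitz losses and strictly attainable error targets, the optimum under pure $\epsilon$-differential privacy is given, up to an additive $o(k)$, by a formula in conditional mutual information. The formula shows that dividing the budget can be far from optimal. Calibration, precision, recall, accuracy and ROC-AUC each occupy a band of scales, and up to constant factors they compete for the budget only where their bands overlap. For a simple diagnostic task, every mechanism based on per-task histograms needs exponentially more clients per task than the optimum. Our lower bounds apply to all differentially private federated protocols. The matching mechanism uses a trusted aggregator and is not computationally efficient.
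\end{abstract}

\section{Introduction}
A deployed machine learning system consults its users' data many times. Candidate models are compared, scores are calibrated, and quality is tracked across products and periods. Each computation can be made private on its own. However, the same people contribute to all of them, and what protects a person is the guarantee on the combined output.

\para{Federated calibration and evaluation} were studied by \citet{CM22}, who reduced both problems to private score histograms and bounded the error in terms of the number of clients $M$. Related work covers AUC and other pairwise statistics \citep{Bell20,Ghazi23} and whole ROC curves \citep{XC25}. These results treat one classifier at a time. Cormode and Markov close their paper by asking how a single end-to-end $\epsilon$-DP budget is best shared among different tasks. We answer this question for large workloads fixed in advance.

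\para{Composition theorems} bound the privacy loss of running given mechanisms in sequence \citep{DRV10}, and optimal bounds of this kind are known \citep{KOV15,MV16}. For pure DP, the budgets add up. These theorems do not say what a mechanism designed for the whole workload could achieve. Joint mechanisms are understood up to constant or logarithmic factors for various classes of linear queries \citep{HT10,SU16,Fit26,Zou26}, and private PAC learning has its own characterization \citep{BNS13}. We know of no earlier published result that gives the optimal number of clients for general workloads under pure DP.

\para{Information measures} have long been used to prove lower bounds for privacy \citep{McG10}. \citet{CY16} showed that bounding the conditional mutual information of one record gives a relaxation of pure DP, and \citet{WYZ16} related DP to rate--distortion theory for Hamming distortion. We show that conditional information about \emph{groups} of records is exactly what pure DP must pay for when many tasks are solved together. This parallels the theorem of \citet{BR11} that information equals amortized communication.

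\para{Our contributions} are a formula for the optimal number of clients (Theorem~\ref{thm:main}), a pure-DP composition theorem for procedures that need not be private themselves (Theorem~\ref{thm:compose}), and two applications to classifiers (Theorems~\ref{thm:bands} and~\ref{thm:cells}). The lower bound combines group privacy with a standard direct-sum argument \citep{BJKS04}. Most of the work is in the mechanism. Its outer step is a distance-penalized likelihood envelope, related to private extension \citep{BCSZ18} and inverse sensitivity \citep{AD20}. The closest earlier work is that of \citet{Fit26}, who analyzed such an envelope by Maurey's sampling method \citep{Pis81} to obtain the optimal worst-case rate for query release. We use both of those ideas. The new step is an inner minimum over groups of clients. It reduces the cost of the envelope to Shannon information, with no constant factor lost, while preserving the distribution of each individual answer.

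\para{The rest of the paper} is organized as follows. Section~\ref{sec:prelims} sets up the model and defines the price of a task. Section~\ref{sec:general} treats general workloads, Section~\ref{sec:apps} applies the results to classifiers, and Section~\ref{sec:conc} concludes. The mechanism is built in Appendix~\ref{app:mech}, and the remaining proofs are in Appendix~\ref{app:proofs}.

\section{Background, Notation and Assumptions}\label{sec:prelims}
\subsection{Tasks and workloads}
A \emph{task} consists of a finite set $\X$ of records, a finite set $\Y$ of answers, a loss $\ell(p,y)\in[0,1]$ defined for distributions $p$ on $\X$ and answers $y$, and a target $\alpha\in(0,1]$. For example, a record may be a score bucket with a label, and the loss may be the absolute error of an AUC estimate. We write $\hat p(x)$ for the empirical distribution of a list $x$ of records.

A \emph{workload} is a list of $k$ tasks, which may all be different. Each client holds one record per task. The data thus form a table $D$ with one row per client and columns $D^1,\dots,D^k$. We make no distributional assumption on the rows or columns.

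\begin{definition}
A task is \emph{$(U,L,\gamma)$-regular}, for $U\ge2$, $L\ge1$ and $\gamma>0$, if
(i) $|\X|,|\Y|\le U$;
(ii) $\ell(\cdot,y)$ is $L$-Lipschitz in total variation distance for every $y$; and
(iii) for every $p$, some $y$ has $\ell(p,y)\le\alpha-\gamma$.
\end{definition}
The last condition says that the target can be met with room to spare when privacy is not required.

\subsection{Privacy model}
Following \citet{CM22}, we call two tables neighbors if they differ by adding or removing a row. A mechanism is \emph{$\epsilon$-DP} if the probability of each output differs by a factor of at most $e^\epsilon$ between neighbors \citep{DR14}. A mechanism with output $(Y_1,\dots,Y_k)$ \emph{solves the workload with $M$ clients} if
\[
\E\,\ell_j(\hat p(D^j),Y_j)\le\alpha_j\qquad\text{for every task $j$ and every table $D$ with $M$ rows.}
\]
It may be tuned to $M$, but it must be private on tables of all sizes. Let $M^*$ be the least positive integer such that, for every $M\ge M^*$, some $\epsilon$-DP mechanism solves the workload with $M$ clients.

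\subsection{The price of a task}
Fix an integer $n$, and think of $[n]$ as a small panel that represents the population. A channel $W$ from $\X^n$ to $\Y$ is \emph{valid} for a task if $\E_{Y\sim W(x)}\ell(\hat p(x),Y)\le\alpha$ for all $x\in\X^n$. Valid channels need not be private. For $A\subseteq[n]$, let $X_A$ and $X_{-A}$ be the coordinates of $X$ inside and outside $A$. Information is measured in nats.

\begin{definition}
Let $w$ be a distribution on the nonempty subsets of $[n]$. The \emph{price} of task $j$ under $w$ is
\[
\pi_j(w)=\max_{\mu}\ \min_{W\text{ valid}}\ \E_{A\sim w}\Big[\frac{n}{|A|}\,I(X_A;Y\mid X_{-A})\Big],
\]
where $\mu$ ranges over distributions on $\X_j^n$, $X\sim\mu$ and $Y\sim W(X)$. The price of the workload is
\[
\Lambda_n=\max_w\ \sum_{j=1}^k\pi_j(w).
\]
\end{definition}
Thus $\pi_j(w)$ is the information that a valid answer must reveal about a random group, divided by the group's share of the population. The extrema are attained for regular tasks, by compactness. Neither $M$ nor $\epsilon$ appears in the definition, and the tasks interact only through the common choice of $w$.

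\subsection{Summary of our results}
Table~\ref{tab:results} compares the best joint mechanism with dividing $\epsilon$ among the tasks. The first row is exact up to $o(k)$ as $k$ and then $n$ grow. In the second row, task $j$ reports $b_j$ numbers and has band $J_j$ (Section~\ref{sec:bands}).

\begin{table}[h]
\centering
\caption{The value of $\epsilon M$ required for $k$ tasks, when $k$ is large.}\label{tab:results}
\begin{tabular}{l|c|c}
 & Dividing $\epsilon$ & Best joint mechanism\\ \hline
Any regular workload & at least $\sum_j\max_w\pi_j(w)$ & $\max_w\sum_j\pi_j(w)$\\
Calibration and quality metrics & $\Omega(\sum_j b_j/\alpha_j)$ & $\Theta(\max_t\sum_{j:\,t\in J_j}b_j/\alpha_j)$\\
Naming an occupied cell out of $B$ & $\Omega(kB)$ & $O(k\ln B)$
\end{tabular}
\end{table}

\section{Optimal Budgeting for General Workloads}\label{sec:general}
\subsection{Warm-up: a lower bound}
An $\epsilon$-DP output reveals at most $\epsilon d$ nats about any $d$ clients, given the data of the others. When the columns are independent, all tasks must share this allowance. This gives a bound that holds for every $k$.

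\begin{lemma}\label{lem:lower}
If $n$ divides $M$ and an $\epsilon$-DP mechanism solves a workload with $M$ clients, then $\epsilon M\ge\Lambda_n$. The same holds if neighbors are defined by replacing a row.
\end{lemma}
In particular, the bound applies to protocols with pure distributed or local differential privacy, with any number of rounds.

\subsection{Composition of given procedures}
Suppose that an analyst has chosen a procedure $W_j$ for each task, and would run it on $n$ random clients if privacy were no concern. Let $C_j(A)=\max_\mu I(X_A;Y\mid X_{-A})$, where $X\sim\mu$ and $Y\sim W_j(X)$.

\begin{thm}\label{thm:compose}
Let $W_j$ be any channels from $\X_j^n$ to $\Y_j$, where $|\Y_j|\le U$. Let $0<\eta\le1$ and $Q=\max\{2nU/\eta,\ n\ln(M+1)\}$. Suppose that
\[
\epsilon M\ \ge\ \max_{A\ne\emptyset}\ \frac{n}{|A|}\sum_{j=1}^k C_j(A)\ +\ 128\,Q^5k^{11/12}.
\]
Then there is an $\epsilon$-DP mechanism with the following property. For every $j$ and every table $D$ with $M$ rows, the law of $Y_j$ is within total variation distance $\eta$ of the output of $W_j$ on $n$ records drawn uniformly, with replacement, from $D^j$.
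\end{thm}
This bound has the shape of advanced composition: a sum of expected privacy losses, plus a sublinear term. However, there is no $\delta$, and the $W_j$ may reveal raw records. For instance, $C_j(A)\le|A|\ln|\X_j|$ always holds. So, to leading order, $\epsilon M$ need never exceed the number of nats in the samples that the non-private procedures would read.

\subsection{The optimal number of clients}
To match Lemma~\ref{lem:lower}, we let the choice of procedures depend on the data. A minimax argument shows that a short menu of choices is enough, so that this dependence costs little privacy. This yields our main result.

\begin{thm}\label{thm:main}
For all $U,L,\gamma$ there are constants $n_0$ and $c_1$ such that the following holds. For every $n\ge n_0$ and $\epsilon>0$ there is a constant $c_2$ such that every workload of $k\ge1$ tasks, each $(U,L,\gamma)$-regular, satisfies
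\[
\Lambda_n-\epsilon n\ \le\ \epsilon M^*\ \le\ \Lambda_n+\frac{c_1k}{\sqrt n}+c_2\,k^{11/12}\ln^5(2k).
\]
In particular, for $k$ copies of one regular task with price $\pi$, and for every $\epsilon>0$,
\[
\lim_{k\to\infty}\frac{\epsilon M^*}{k}\ =\ \lim_{n\to\infty}\ \max_w\pi(w).
\]
\end{thm}
The two bounds concern the same error targets, and every task meets its own target on every table. By Lemma~\ref{lem:lower}, a task run separately with budget $\epsilon_j$ needs $\epsilon_jM\ge\max_w\pi_j(w)$. Dividing the budget can therefore be wasteful for two reasons. Different tasks may be expensive under different $w$, and a task run alone may cost much more than its price. The next section shows that both losses can be arbitrarily large.

\section{Budgeting for Calibration and Evaluation}\label{sec:apps}
\subsection{Calibration, precision, recall, accuracy and ROC AUC}\label{sec:bands}
Here a record is a score bucket together with a binary label. We take $1/\alpha\ge8$ to be a power of two, and all reported numbers to be multiples of $\alpha$ in $[0,1]$.

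\para{Calibration.} With $B$ buckets, $B$ a power of two, the answer is a vector $y$ of $b=B$ probabilities. The loss is the expected calibration error on the participating clients, $\ell(p,y)=\sum_{i=1}^B|p(i,1)-y_i\,p(i)|$, where $p(i)=p(i,0)+p(i,1)$.

\para{Quality metrics.} The answer is $b=1$ number and the loss is $|y-f(p)|$. Here $f$ is ROC AUC (with at least three buckets), or accuracy, precision or recall at a fixed threshold between two buckets. Like \citet{CM22}, we consider balanced inputs: each class of examples that appears in a denominator has mass at least $1/4$. On these inputs $f$ is $4$-Lipschitz (see Appendix~\ref{app:proofs}). We fix any $4$-Lipschitz extension of $f$ to all $p$, with values in $[0,1]$.

Define the \emph{band} $J_j$ of task $j$ as the set of integer powers of two in $[\alpha_j/b_j,\ \alpha_j]$, and let
\[
K=\max_t\sum_{j:\ t\in J_j}\frac{b_j}{\alpha_j}.
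\]

\begin{thm}\label{thm:bands}
For any workload of these tasks, and any $n$ divisible by every $b_j/\alpha_j$, we have $K/64\le\Lambda_n\le620K$. Hence, if the tasks come from a fixed finite set of types,
\[
K/64-o(k)\ \le\ \epsilon M^*\ \le\ 620K+o(k).
\]
In contrast, dividing $\epsilon$ among the tasks requires $\epsilon M\ge\frac1{64}\sum_jb_j/\alpha_j$ whenever $n$ divides $M$.
\end{thm}
As an example, take $m$ stages, where stage $i$ evaluates $2^ik_0$ classifiers to error $2^i\alpha_0$. Each stage alone needs $\Omega(k_0/(\epsilon\alpha_0))$ clients, even with the full budget and the best joint mechanism. Any division of $\epsilon$ among the stages multiplies this bound by $m$. Yet the bands are disjoint, so for large $k_0$ all $m$ stages can be run with $O(k_0/(\epsilon\alpha_0))$ clients, with a constant that does not depend on $m$.

\subsection{The limits of per-task histograms}
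One might hope to reach the optimum by aggregating a histogram for each task and then adding carefully correlated noise. This is not possible in general. Consider a multi-class classifier whose confusion matrix has $B$ cells, with $B$ even. Each client's record is a cell, and the task is to name one cell that is not nearly empty. Formally, $\X=\Y=[B]$, $\ell(p,y)=\max\{0,\,1-20B\,p(y)\}$ and $\alpha=1/10$.

\begin{thm}\label{thm:cells}
Consider $k\ge12$ copies of this task.
\begin{itemize}
\item For an absolute constant $c$, an $\epsilon$-DP mechanism solves them whenever $\epsilon M\ge k\ln B+c(B+\ln M)^5k^{11/12}$.
\item Suppose that $B$ divides $M$, and that an $\epsilon$-DP mechanism solves them whose output distribution depends only on the $k$ column histograms. Then $\epsilon M>kB/64$.
\end{itemize}
\end{thm}
For fixed $\epsilon$, the gap between $\ln B$ and $B$ appears once $k$ is a fixed power of $B$. As in parallel composition \citep{McS09}, the saving arises because different answers can rest on different clients. Column histograms discard the information needed to check that they do.

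\section{Concluding Remarks}\label{sec:conc}
For large workloads under pure DP, the resource to be shared is the information revealed about groups of clients. To leading order, a workload is feasible exactly when, for every $w$, its prices sum to at most $\epsilon M$.

Several limitations remain. Our mechanism takes exponential time and needs a trusted aggregator or general secure computation, and we report no experiments. The constant $c_2$ is exponential in $n$, although the overhead in Theorem~\ref{thm:compose} is polynomial. The lower bound allows the columns to vary freely, so workloads that reuse a column may be cheaper. If neighbors are defined by replacing a row, our mechanism is $2\epsilon$-DP and the bounds match only within a factor of two. Natural next steps are to treat adaptively chosen tasks, to find the corresponding formula for local DP, and to realize Theorem~\ref{thm:bands} by an efficient protocol.

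\appendix
\section{Construction of the joint mechanism}\label{app:mech}
Fix $n$ and $\theta>0$. A \emph{plan} $R$ specifies a channel $R_{j,A}$ from $\X_j^n$ to $\Y_j$ for each $j\in[k]$ and $A\subseteq[n]$. We require that $R_{j,A}$ ignores the coordinates in $A$, and that it gives every answer probability at least $\theta$. The channel $R_{j,\emptyset}$ answers task $j$, and $R_{j,A}$ predicts that answer without seeing the group $A$.

A \emph{strategy} has a finite menu $\mathcal P$ of plans, and assigns a distribution $\sigma(x)$ on $\mathcal P$ to each table $x$ with $n$ rows. It has \emph{rate} $\lambda$ if
\begin{equation}\label{eq:rate}
\E_{R\sim\sigma(x)}\sum_{j}\KL\big(R_{j,\emptyset}(x^j)\,\|\,R_{j,A}(x^j)\big)\le\lambda|A|/n\qquad\text{for all $x$ and $A$.}
\end{equation}

Given a table $E$ with $M$ rows and a set $S\subseteq[M]$, consider the following experiment. Draw $i_1,\dots,i_n$ independently and uniformly from $[M]$. Let $x$ consist of these rows of $E$, let $A=\{a:i_a\in S\}$, and draw $R\sim\sigma(x)$. Define
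\[
V^j_{E,S}=\E\big[R_{j,A}(x^j)\big],\qquad V_{E,S}(y)=\prod_{j}V^j_{E,S}(y_j).
\]
Each $V^j_{E,S}$ is a distribution on $\Y_j$ with all probabilities at least $\theta$.

\begin{prop}\label{prop:mech}
Consider a strategy of rate $\lambda$. Let $0<\eta\le1/2$ and $Q\ge\max\{n/\theta,\ 1/\eta,\ \ln|\mathcal P|+n\ln(M+1)\}$. Suppose that
\[
G:=\epsilon M-\lambda\ \ge\ 128\,Q^5k^{11/12}.
\]
Then there is an $\epsilon$-DP mechanism such that, for every $j$ and every table $D$ with $M$ rows, the law of $Y_j$ is within total variation distance $\eta$ of $V^j_{D,\emptyset}$.
\end{prop}

Note that $Q\ge2$ and $\ln(1/\theta)\le Q$. We first establish three properties of the distributions $V_{E,S}$.

\begin{lemma}\label{lem:facts}
In the setting of Proposition~\ref{prop:mech}, the following hold.
\begin{enumerate}
\item[(a)] Suppose that $(E,S)$ and $(E',S')$ differ, in the row or in membership of the set, at no more than $\tau M$ indices. Then $|\ln V^j_{E,S}(y_j)-\ln V^j_{E',S'}(y_j)|\le Q\tau$ for all $j$ and $y_j$.
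\item[(b)] $\KL(V_{E,\emptyset}\|V_{E,S})\le\lambda|S|/M$.
\item[(c)] For each table $D$ with $M$ rows, there is a family $\mathcal F$ of at most $e^{2Q\sqrt k}$ product distributions, with all marginal probabilities at least $\theta$, that has the following property. Whenever $E$ agrees with $D$ outside $S$, some $F\in\mathcal F$ satisfies $|\ln V_{E,S}(y)-\ln F(y)|\le Qk^{3/4}$ for all $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the inequality $|\ln a-\ln a'|\le|a-a'|/\theta$, valid for $a,a'\ge\theta$.

(a) Use the same indices in both experiments. They give the same $(x,A)$ with probability at least $1-n\tau$, so the two probabilities differ by at most $n\tau$.

(b) By joint convexity of KL divergence and \eqref{eq:rate}, the divergence is at most $\lambda\,\E|A|/n=\lambda|S|/M$.

(c) The vector $(R_{j,A}(x^j))_{j\in[k]}$ is determined by $R$, by $A$, and by the rows of $x$ outside $A$. If $E$ agrees with $D$ outside $S$, those rows are rows of $D$. So the vector belongs to a list of at most $|\mathcal P|(M+1)^n\le e^Q$ vectors, and this list depends only on $D$. Put $r=\lceil\sqrt k\rceil$. Let $\mathcal F$ consist of the product distributions whose vector of marginals is an average of $r$ entries of the list, with repetition allowed. Then $|\mathcal F|\le e^{rQ}\le e^{2Q\sqrt k}$.

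Given $(E,S)$, average $r$ independent runs of the experiment to obtain a random $F\in\mathcal F$. For each $j$ we have $\E\|F^j-V^j_{E,S}\|_2^2\le1/r$. Hence some outcome has $\sum_j\|F^j-V^j_{E,S}\|_\infty\le k/\sqrt r\le k^{3/4}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mech}]
For a table $D$ of any size, let $|E\setminus D|$ be the size of the multiset difference of rows. Define
\begin{equation}\label{eq:mech}
u_E(y)=\min_{S\subseteq[M]}e^{(\lambda+G/2)|S|/M}\,V_{E,S}(y),\qquad
g_D(y)=\max_{E}\ e^{-\epsilon|E\setminus D|}\,u_E(y),
\end{equation}
where $E$ ranges over all tables with $M$ rows. The mechanism outputs $y$ with probability proportional to $g_D(y)>0$.

\para{Privacy.} Adding a row to $D$ lowers each $|E\setminus D|$ by $0$ or $1$. It therefore multiplies each $g_D(y)$, and also their sum, by a factor in $[1,e^\epsilon]$. The normalized probabilities change by a factor in $[e^{-\epsilon},e^\epsilon]$.

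From now on, fix $D$ with $M$ rows and write $V=V_{D,\emptyset}$. Permuting the rows of $E$ does not change $u_E$. So in \eqref{eq:mech} we may replace $|E\setminus D|$ by the number $d(E)$ of indices at which $E$ and $D$ differ.

\para{Step 1: a uniform deviation bound.} Let
\[
\Psi(y)=\max_S\Big[\ln\frac{V(y)}{V_{D,S}(y)}-\frac{\lambda|S|}{M}\Big].
\]
For $F\in\mathcal F$ and $y\sim V$, the quantity $\ln(V(y)/F(y))$ is a sum of $k$ independent terms in $[-Q,Q]$. Let $z>0$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-z}$ none of these sums exceeds its mean by more than $Q\sqrt{2k(2Q\sqrt k+z)}$.

Suppose that $F$ approximates $V_{D,S}$ as in Lemma~\ref{lem:facts}(c). By part (b), the mean of its sum is at most $\lambda|S|/M+Qk^{3/4}$. Passing from $F$ back to $V_{D,S}$ adds at most another $Qk^{3/4}$. Hence
\begin{equation}\label{eq:dev}
\Pr_{y\sim V}\big[\Psi(y)>4Q^2k^{3/4}+Q\sqrt{2kz}\,\big]\le e^{-z}.
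\end{equation}
Put $\Gamma=6Q^2k^{3/4}$, and note that $2e^{-\Gamma}\le1/(4Q)\le\eta/4$. Taking $z=1$ shows that $\Psi\le\Gamma$ with probability at least $1/2$. Since $u_D(y)\ge e^{-\Psi(y)}V(y)$, we obtain
\begin{equation}\label{eq:mass}
\textstyle\sum_yu_D(y)\ge\frac12e^{-\Gamma}.
\end{equation}

\para{Step 2: distant tables contribute little.} Let $\tau=6\Gamma/G$, and call $E$ \emph{near} if $d(E)\le\tau M$. Let $g'(y)$ be the maximum in \eqref{eq:mech} restricted to near tables, and let $\nu$ be the distribution proportional to $g'$. Note that $u_D\le g'\le g_D$.

Suppose that $E$ is not near. In the minimum that defines $u_E$, take $S$ to be the set of indices where $E$ and $D$ differ. Since $\epsilon M=\lambda+G$, Lemma~\ref{lem:facts}(c) gives
\[
e^{-\epsilon d(E)}u_E(y)\ \le\ e^{-G\,d(E)/(2M)}\,V_{E,S}(y)\ \le\ e^{-3\Gamma+Qk^{3/4}}\sum_{F\in\mathcal F}F(y).
\]
The right side does not depend on $E$, and its sum over $y$ is at most $e^{-2\Gamma}$. Thus $\sum_y(g_D(y)-g'(y))\le e^{-2\Gamma}$. By \eqref{eq:mass}, the output law of the mechanism is within total variation distance $2e^{-\Gamma}\le\eta/4$ of $\nu$.

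\para{Step 3: large groups do not attain the minimum.} The assumption on $G$ gives $kQ\tau=36Q^3k^{7/4}/G\le k^{5/6}$. Since $u_E\le V_{E,\emptyset}$, Lemma~\ref{lem:facts}(a) yields $g'\le e^{k^{5/6}}V$. So $\nu\le2e^{\Gamma+k^{5/6}}V$ by \eqref{eq:mass}. Apply \eqref{eq:dev} with $z=2\Gamma+k^{5/6}\le13Q^2k^{5/6}$. It follows that, with probability at least $1-\eta/4$, a draw $y\sim\nu$ is \emph{good}, meaning that
\[
\Psi(y)\le10Q^2k^{11/12}.
\]
Fix $j$ and a good $y$. Let $y'$ be any vector that agrees with $y$ outside coordinate $j$. For every near $E$ and every $S$,
\[
\ln\frac{V_{E,\emptyset}(y')}{V_{E,S}(y')}\ \le\ \frac{\lambda|S|}M+\Psi(y)+2Q+2kQ\tau\ \le\ \frac{\lambda|S|}M+14Q^2k^{11/12}.
\]
Here $2Q$ accounts for changing $y$ to $y'$, and $2kQ\tau$ for changing $D$ to $E$. If $S$ attains the minimum in $u_E(y')$, then comparison with the empty set shows that the left side is at least $(\lambda+G/2)|S|/M$. Therefore $|S|\le\tau'M$, where $\tau'=28Q^2k^{11/12}/G$.

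\para{Step 4: each answer has the right law.} By Step 3, for all such $y'$,
\[
g'(y')=\max_{E\text{ near}}\ \min_{|S|\le\tau'M}\ e^{-\epsilon d(E)+(\lambda+G/2)|S|/M}\,V_{E,S}(y').
\]
In each term, the only factor that depends on $y'_j$ is $V^j_{E,S}(y'_j)$. By Lemma~\ref{lem:facts}(a), this is within a factor $e^{\pm\zeta}$ of $V^j(y'_j)$, where $\zeta=Q(\tau+\tau')\le1/(2Q^2)$. Maxima and minima are monotone and commute with positive scaling. So $g'(y')$ is within a factor $e^{\pm\zeta}$ of $V^j(y'_j)$ times a quantity that does not depend on $y'_j$.

Consequently, under $\nu$, the conditional law of coordinate $j$ given the other coordinates of $y$ is at least $e^{-2\zeta}V^j$ pointwise. It is thus within total variation distance $2\zeta\le\eta/2$ of $V^j$. Adding the two errors of $\eta/4$ from Steps 2 and 3 completes the proof.
\end{proof}

\section{Deferred proofs}\label{app:proofs}

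\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix $w$, and let $\mu_j$ attain the maximum in $\pi_j(w)$. Draw columns $X^j\sim\mu_j$ independently to form a table $X$ with $n$ rows. Let $Y$ be the output of the mechanism on the table that contains $M/n$ copies of each row of $X$. Let $W_j(x)$ be the law of $Y_j$ when column $j$ is set to $x$ and the other columns are drawn as above. The mechanism meets every target on every table, so $W_j$ is valid.

Fix $A$. Deleting all copies of the rows in $A$, or replacing them with a fixed row, gives a table that depends only on $X_{-A}$. By group privacy, this changes each output probability by a factor of at most $e^{\epsilon M|A|/n}$. Conditional mutual information is at most the expected divergence from any law that depends only on the conditioning variable. Hence $I(X_A;Y\mid X_{-A})\le\epsilon M|A|/n$.

On the other hand, the columns are independent and conditioning reduces entropy, so
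\begin{align*}
I(X_A;Y\mid X_{-A})&=\sum_jH(X^j_A\mid X^j_{-A})-H(X_A\mid Y,X_{-A})\\
&\ge\sum_j\big[H(X^j_A\mid X^j_{-A})-H(X^j_A\mid Y_j,X^j_{-A})\big]=\sum_jI(X^j_A;Y_j\mid X^j_{-A}).
\end{align*}
Multiplying by $n/|A|$ and averaging over $A\sim w$ gives $\sum_j\pi_j(w)\le\epsilon M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compose}]
The capacity of a finite channel $W$ equals $\min_q\max_x\KL(W(x)\|q)$ \citep[Section 13.1]{CT06}. Apply this to $W_j$ for each fixed value of $x_{-A}$. We obtain channels $R_{j,A}$ that ignore $A$ and satisfy $\KL(W_j(x)\|R_{j,A}(x))\le C_j(A)$ for all $x$. In particular, $R_{j,\emptyset}=W_j$.

Mix each of these channels with the uniform distribution on $\Y_j$, giving the latter weight $\eta/2$. This does not increase the divergences, and it moves $W_j$ by at most $\eta/2$ in total variation. The result is a single plan with $\theta=\eta/(2U)$ and rate $\max_{A\neq\emptyset}\frac n{|A|}\sum_jC_j(A)$. Apply Proposition~\ref{prop:mech} with accuracy $\eta/2$.
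\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, apply Lemma~\ref{lem:lower} to the multiple of $n$ in $[M^*,M^*+n)$.

For the upper bound, let $\eta=L\sqrt{U/n}$ and $\theta=\eta/U$. Choose $n_0$ so that $\eta\le\gamma/6$ for $n\ge n_0$. By Cauchy--Schwarz, the empirical distribution of $s$ independent draws from a distribution on at most $U$ points has expected total variation error at most $\frac12\sqrt{U/s}$.

\para{Making room in the targets.} Let $s=\lceil UL^2/\gamma^2\rceil$. Let $W_j^0$ draw $s$ of its $n$ input records with replacement, and return a best answer for their empirical distribution. By regularity, its expected loss on any input is at most $\alpha_j-\gamma/2$. On average $s|A|/n$ of the sampled positions lie in $A$. Conditioning on the positions therefore shows that $I(X_A;Y\mid X_{-A})\le(s|A|/n)\ln U$ under any prior. In particular, $\Lambda_n\le ks\ln U$.

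Given a valid channel, run $W_j^0$ in its place with probability $6\eta/\gamma$. Then replace the answer by a uniform one with probability $\eta$. The new channel has loss at most $\alpha_j-2\eta$ on every input, and all its probabilities are at least $\theta$. By convexity and data processing, each $\frac n{|A|}I(X_A;Y\mid X_{-A})$ grows by at most $\xi:=(6\eta/\gamma)s\ln U$. Write $\xi=c_1/\sqrt n$, where $c_1$ depends only on $U,L,\gamma$.

\para{One plan for each $w$.} Fix $w$ and $j$. Consider all families $(R_{j,A})_A$ that are allowed in a plan and in which $R_{j,\emptyset}$ has loss at most $\alpha_j-2\eta$ on every input. They form a compact convex set. On this set, the function
\[
\Phi(\mu,R)=\E_{X\sim\mu}\,\E_{A\sim w}\Big[\frac n{|A|}\KL\big(R_{j,\emptyset}(X)\,\|\,R_{j,A}(X)\big)\Big]
\]
is continuous, convex in $R$ and linear in $\mu$.

For a given $\mu$, modify an optimal valid channel as above and call it $R_{j,\emptyset}$. For $A\ne\emptyset$, let $R_{j,A}$ be the conditional law of its output given $X_{-A}$, taken to be uniform on events of probability zero. The expected divergences are then conditional mutual informations, so $\Phi(\mu,R)\le\pi_j(w)+\xi$. By the minimax theorem, one family achieves this bound for all $\mu$, including point masses. Collecting these families over $j$ gives a plan $R^w$ such that, for every table $x$ with $n$ rows,
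\[
\E_{A\sim w}\,\phi_x(R^w,A)\le\Lambda_n+k\xi,\qquad\text{where }\ \phi_x(R,A)=\frac n{|A|}\sum_j\KL\big(R_{j,\emptyset}(x^j)\|R_{j,A}(x^j)\big).
\]

\para{A short menu.} We now pass from weighted averages to all groups at once, in the manner of \citet{Bla56}. The values of $\phi_x$ lie in $[0,T]$, where $T=nk\ln(1/\theta)\ge1$. The distributions $w$ have a $1/T$-net in $\ell_1$ distance of size at most $(3T)^{2^n}$. Let $\mathcal P$ contain the plans $R^w$ for $w$ in this net.

For each $x$ and \emph{every} $w$, some $R\in\mathcal P$ has $\E_{A\sim w}\phi_x(R,A)\le\lambda:=\Lambda_n+k\xi+1$. Apply the minimax theorem to the finite game with payoff $\phi_x$. It gives a distribution $\sigma(x)$ on $\mathcal P$ with $\E_{R\sim\sigma(x)}\phi_x(R,A)\le\lambda$ for all nonempty $A$. This is a strategy of rate $\lambda$.

\para{Accuracy and size.} Every plan in the menu has loss at most $\alpha_j-2\eta$ with respect to the sampled records. So $V^j_{D,\emptyset}$ has loss at most $\alpha_j-2\eta+\frac L2\sqrt{U/n}\le\alpha_j-\eta$ with respect to $\hat p(D^j)$. Losses lie in $[0,1]$, so the mechanism of Proposition~\ref{prop:mech} meets every target.

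We may take $Q=O(\ln(2kM))$, with constants depending on $U,L,n$. The proposition thus applies whenever $\epsilon M\ge\lambda+O(k^{11/12}\ln^5(2kM))$. Since $\lambda=O(k)$, this holds for all $M$ above a sufficiently large constant times $k^2$. For smaller $M$ we have $\ln(2kM)=O(\ln(2k))$. The upper bound follows.

Finally, for $k$ copies of one task, $\Lambda_n=k\lambda_n$ with $\lambda_n=\max_w\pi(w)$. The lower and upper limits of $\epsilon M^*/k$ lie in $[\lambda_n,\lambda_n+c_1/\sqrt n]$ for every $n\ge n_0$. So they coincide, and $\lambda_n$ converges to their common value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bands}]
We first check the Lipschitz claim. Let balanced $p$ and $p'$ be at total variation distance $t<1/4$, and let $q$ be their normalized common part. Each metric is an average of values in $[0,1]$ over a class of examples, or over positive--negative pairs. At most a $4t$ fraction of this average involves mass outside the common part. Hence both $f(p)$ and $f(p')$ lie in $(1-4t)f(q)+[0,4t]$. The calibration loss changes by at most $\|p-p'\|_1$, even for unnormalized nonnegative vectors. Rounding an answer to multiples of $\alpha$ adds at most $\alpha/2$ to either loss. So all these tasks are regular.

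\para{Upper bound.} Let $v\in\mathbb R^d$ be a random nonnegative vector with $\|v\|_1\le u\beta$. Let $Z$ have independent Laplace coordinates of scale $\beta$. Then
\begin{equation}\label{eq:lap}
I(v;v+Z)\le\min\{u^2,\ u,\ \sqrt{du}\}.
\end{equation}
For the first two bounds, shifting a Laplace variable by $a\beta\ge0$ gives divergence $e^{-a}+a-1\le\min\{a^2,a\}$. For the third, the Laplace law maximizes entropy for a given first absolute moment. So the information is at most $\sum_i\ln(1+\E v_i/\beta)\le d\ln(1+u/d)\le\sqrt{du}$.

For a metric, add noise of scale $\alpha/2$ to $f(\hat p(x))$, clip to $[0,1]$ and round. For calibration, add noise of scale $\alpha/(4B)$ to the $2B$ entries of $\hat p(x)$ and clip at zero. Then report the rounded fraction of positives in each bucket, or $0$ for an empty bucket. In both cases noise and rounding each contribute at most $\alpha/2$ to the expected loss, so the channels are valid.

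Fix $A$, put $t=|A|/n$, and condition on $X_{-A}$. Up to a known shift, the signal satisfies the hypothesis of \eqref{eq:lap} with $d\le2b_j$ and $u=8b_jt/\alpha_j$. Hence, under any prior,
\[
\frac1t\,I(X_A;Y\mid X_{-A})\ \le\ \frac{64\,b_j}{\alpha_j}\min\Big\{\frac{b_jt}{\alpha_j},\,1,\,\sqrt{\frac{\alpha_j}t}\Big\}\ \le\ \frac{64\sqrt2\,b_j}{\alpha_j}\min\Big\{\frac t{s_j},\frac{s_j}t\Big\}^{1/2},
\]
where $s_j$ is the element of $J_j$ closest to $t$ in ratio. The tasks that share a value of $s_j$ have $\sum b_j/\alpha_j\le K$. Summing two geometric series over the possible values gives
\[
\Lambda_n\le64\sqrt2\,K\cdot\frac{2}{1-2^{-1/2}}\le620K.
\]

\para{Lower bound.} Let $t\le1/8$ attain the maximum in $K$. Partition $[n]$ into $1/(8t)$ equal groups, and let $w$ be uniform on them. Consider a task with $t\in J_j$, and drop the subscript $j$. Split each group into $m=tb/\alpha\in[1,b]$ equal blocks. Each block holds an $8\alpha/b$ share of the rows, which is an even number of rows. Give every block an independent uniform bit.

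For calibration, assign the blocks to buckets cyclically and use a block's bit as the label of all its rows. All buckets receive equally many blocks, and the blocks of one group lie in distinct buckets. Given the rows outside a group, the bit of its block in bucket $i$ can be recovered from $y_i$ unless $|p(i,1)-y_ip(i)|\ge4\alpha/b$. For any valid channel, Markov's inequality bounds the probability of this event, averaged over all blocks, by $1/4$.

For a metric, $b=m=1$, and we arrange that $f$ equals the mean of the bits. For accuracy, a block is classified correctly exactly when its bit is $1$. For precision, half of each block is predicted positive and has the bit as its label, and the other half is predicted negative. For recall and AUC, half of each block consists of fixed negatives, with a middle score in the case of AUC. The other half consists of positives with the top or bottom score, according to the bit. These inputs are balanced. Each bit can be recovered from the others and $y$ unless $|y-f(p)|\ge4\alpha$, which has probability at most $1/4$.

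Let $H_2$ denote binary entropy. Independence of the bits, Fano's inequality and concavity give
\[
\E_{A\sim w}I(X_A;Y\mid X_{-A})\ge m\big(\ln2-H_2(1/4)\big)\ge m/8.
\]
Since $n/|A|=1/(8t)$, we obtain $\pi_j(w)\ge b_j/(64\alpha_j)$. Summing over the tasks with $t\in J_j$ gives $\Lambda_n\ge K/64$.

The bounds on $M^*$ follow from Theorem~\ref{thm:main}, since $n$ can be taken arbitrarily large. Applying the lower bound and Lemma~\ref{lem:lower} to a single task with budget $\epsilon_j$ gives $\epsilon_jM\ge b_j/(64\alpha_j)$. Summing over $j$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
Reporting the cell of one random client has expected loss at most $\sum_{y:\,p(y)<1/(20B)}p(y)\le1/20$. This is the identity channel with $n=1$, which has capacity $\ln B$. Theorem~\ref{thm:compose} with $\eta=1/20$ gives the first claim.

For the second claim, group the cells into $B/2$ pairs. In each column and each pair, independently choose one of the two cells uniformly and place $2M/B$ clients in it. Condition on an output $y$ of positive probability. Condition also on all the choices except, in each column $j$, the choice for the pair that contains $y_j$. There remain $2^k$ tuples of histograms, all with equal prior probability.

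We can realize these tuples by tables that differ only in their first $2M/B$ rows, by listing the clients of the undecided pair first in every column. The mechanism depends only on the histograms, so the likelihoods of $y$ under any two tuples differ by a factor of at most $e^{4\epsilon M/B}$. Each tuple therefore has posterior probability at most $2^{-k}e^{4\epsilon M/B}$.

By Hoeffding's inequality, the fraction of tuples in which more than $3k/4$ of the named cells are occupied is at most $e^{-k/8}$. If $\epsilon M\le kB/64$, these tuples have total posterior probability at most $e^{-k/16}\le1/2$. An empty cell has loss $1$, so the expected loss averaged over the tasks is at least $1/8$. Some task then misses its target of $1/10$ on some table.
\end{proof}

\end{document}
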